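# The cost of sliding for continuous ReLU neural ODEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Murari, Jansson, Budd and Schönlieb recently proposed neural vector fields with prescribed discontinuities and reported that they outperform much larger continuous neural ODEs. We determine the size of this advantage over ReLU networks for two affine vector fields separated by a hyperplane, on a finite horizon and in a compact region where the hyperplane is attracting. The discontinuous architecture represents such a system exactly at fixed size. If the Filippov sliding field is not affine, a continuous ReLU neural ODE on the same state space needs $\Theta(\log(1/\varepsilon))$ neurons to reproduce the trajectories uniformly within $\varepsilon$, however large its weights are. If the Filippov weight also has nonzero derivative along the sliding motion, the best error at depth $L$ and width $W$ lies between $(CW)^{-\gamma L}$ and $(W/C)^{-\gamma L}$. The exponent $\gamma$ is $6$ or $5$, according to a linear-algebraic condition on the jump. The separation disappears if the network has one extra state variable or uses $\tanh$ activations.

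## 1 Introduction

In a boost converter, a transistor switches between two linear circuits to hold a current at a prescribed level. While the current is held there, the output voltage obeys an equation of the form $\dot x=I/x-x$. Neither circuit contains a division. It is produced by the switching.

This is *sliding motion* in the sense of Filippov [2, 3]. When two vector fields point towards their common boundary, the state moves along it with a convex combination of the two. The weight in this combination depends on the state, so affine pieces can generate nonlinear dynamics.

Murari, Jansson, Budd and Schönlieb [1] learn such systems with ReLU networks that receive Heaviside functions of prescribed hyperplanes as additional inputs. They prove that this class represents piecewise-affine fields exactly on compact sets, away from the hyperplanes. In experiments it beats a continuous neural ODE with over ten times as many parameters. They prove no lower bound for continuous models, and one might expect none to exist, since two ReLU neurons with large weights imitate a Heaviside function outside an arbitrarily thin strip. A sliding trajectory, however, remains inside that strip.

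Lower bounds for ReLU approximation of functions come from counting affine pieces [4, 5, 6]. They do not apply directly here. The target field has only two pieces, and a network can have accurate trajectories while its field differs greatly from the target. For neural ODEs, earlier work gives obstructions to approximating maps by flows [7, 8, 9], bounds under stability constraints [10], and rates in terms of integration time [11]. Continuous latent models of hybrid systems are constructed in [12].

The closest work concerns regularisation. Jeffrey [13] shows that different smoothings of one discontinuity give different sliding motions. Bonet, Seara, Fossas and Jeffrey [14] contrast smoothing with hysteresis, which recovers Filippov's motion. These papers analyse given regularisations. We optimise over all ReLU networks of a given size, and we know of no earlier size lower bound for this problem.

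**Main contributions.** We work with one attracting hyperplane and measure errors uniformly over initial conditions and a finite time interval.

First, we prove that a continuous ReLU field on the same state space, with $L$ hidden layers of width $W$ and arbitrary weights, has error at least $(CW)^{-6L}$ whenever the sliding field has a nonzero second derivative in the region of initial conditions. The bound improves to $(CW)^{-5L}$ if a scalar projection of that field has a Hessian of rank at least two. The two pieces need only be $\mathcal C^2$.

Second, we attain these bounds, up to a constant factor in the width, for every system with two affine pieces and non-affine sliding whose Filippov weight has nonzero derivative along the sliding motion. The construction stores an intermediate result in the distance to the hyperplane, so that the layers are used twice.

Third, we show that for affine pieces one additional state variable gives arbitrary accuracy at fixed size. The restriction on the state dimension is therefore necessary.

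**Outline of the paper.** Section 2 recalls sliding motion, and Section 3 states the main theorem. Section 4 contains the proofs. Section 5 treats explicit systems and gives a lower bound for a single trajectory. Section 6 discusses the scope of the results.

## 2 Piecewise-smooth systems with attracting sliding

Let $d=k+1\ge2$ and write $z=(x,y)\in\mathbb R^k\times\mathbb R$. Subscripts $x$ and $y$ denote the corresponding components of a vector field. After a rigid motion, the switching hyperplane is $\Sigma=\{y=0\}$ and the system is
$$
\dot z=f(z):=f^\pm(z)\quad\text{for }\pm y>0,
$$
with $f^\pm\in\mathcal C^2(\mathbb R^d;\mathbb R^d)$. Define functions $A,V,\alpha,\beta$ of $x$ by
$$
f^\pm(x,0)=(A\pm V,\ \alpha\mp\beta).
$$

Fix $T>0$ and compact boxes $\Omega=\Omega_0\times[-r_0,r_0]\subset U=U_0\times[-r_1,r_1]$ with nonempty interiors. We assume throughout:

- **(S1)** The hyperplane is attracting over $U_0$, that is, $|\alpha|<\beta$ there.
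- **(S2)** The Filippov solutions $\varphi_t(z)$ with $z\in\Omega$ remain in the interior of $U$ for $0\le t\le T$.

These solutions are unique forward in time and depend continuously on $z$ [2]. They therefore keep a positive distance from $\partial U$. Each follows $f^\pm$ until it reaches $\Sigma$, and then follows the *sliding field*
$$
F=A+uV=A+\beta uv,\qquad u=\alpha/\beta,\qquad v=V/\beta. \tag{2.1}
$$
We call $u$ the *Filippov weight*, because $(F,0)=\frac{1+u}2f^++\frac{1-u}2f^-$. The vector $v$ records the direction of the jump.

Let $X_t$ be the flow of $F$. Unless stated otherwise, $c,C>0$ denote constants depending only on $f,\Omega,U,T$. If a reference solution is at $(x,y)$ at time $t_0$ and $|y|$ is small, then (S1) brings it to $\Sigma$ within time $C|y|$. By Grönwall's inequality,
$$
|\varphi_t(z)-(X_{t-t_0}(x),0)|\le C|y|,\qquad t_0\le t\le T. \tag{2.2}
$$

## 3 Approximating sliding dynamics with continuous networks

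Let $\mathcal N_{L,W}$ be the class of feedforward ReLU networks with $L\ge1$ hidden layers of width at most $W$. Weights and biases are unrestricted. For a network $g:\mathbb R^d\to\mathbb R^d$ with flow $\psi_t$, define
$$
\mathcal E(g)=\sup_{z\in\Omega,\ 0\le t\le T}|\psi_t(z)-\varphi_t(z)|,
\qquad
\mathcal E_{L,W}=\inf_{g\in\mathcal N_{L,W}}\mathcal E(g).
$$

When $f^\pm$ are affine, the gating construction of [1, Section 4.2] gives a discontinuous network, of size depending only on $d$, that equals $f$ on $U\setminus\Sigma$. Its Filippov solutions have zero error. The next theorem gives the cost of removing its Heaviside input.

**Theorem 3.1 (Optimal rollout error).** Let $f^\pm$ be affine and assume (S1)–(S2). There is a constant $C$ such that the following hold for all $L,W\ge1$.

1. If $F$ is affine, then $\mathcal E_{L,W}=0$ whenever $W\ge C$.
2. If $F$ is not affine, then
$$
(CW)^{-6L}\le\mathcal E_{L,W}\le(W/C)^{-2L}.
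$$
The least number of hidden neurons that achieves error $\varepsilon$ is $\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$.
3. If $F$ is not affine and $\nabla u\cdot F\ne0$ throughout $U_0$, then
$$
(CW)^{-\gamma L}\le\mathcal E_{L,W}\le(W/C)^{-\gamma L}.
$$
Here $\gamma=6$ if every component of $V$ is a linear combination of the functions $\alpha$ and $\beta$, and $\gamma=5$ otherwise.

If $F$ is not affine, then $u$ is not constant, so $\alpha$ and $\beta$ are linearly independent. For $d=2$ they span all affine functions of $x$, and $\gamma=6$. For $d\ge3$, a generic jump gives $\gamma=5$.

## 4 Theoretical analysis

We first prove the lower bounds, then construct networks that attain them, and finally consider an additional state variable.

### 4.1 Lower bounds for arbitrary weights

For a network with hidden widths $W_1,\dots,W_L$, put
$$
N=N(g)=C_0^L\,W_1\cdots W_L,
$$
where $C_0$ is a sufficiently large absolute constant.

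**Theorem 4.1 (Lower bound).** Let $f^\pm$ be $\mathcal C^2$, assume (S1)–(S2), and let $q\in\{1,2\}$. Suppose that, for some $\lambda\in\mathbb R^k$, the Hessian of $\lambda\cdot F$ has rank at least $q$ at an interior point of $\Omega_0$. Then every ReLU network $g:\mathbb R^d\to\mathbb R^d$ satisfies
$$
\mathcal E(g)\ge c\,N(g)^{-(7-q)}.
$$

With unrestricted weights, a trajectory may cross many affine pieces in a very short time. The proof uses the continuity of $g$ to find one piece that traps its trajectories.

Record the signs, in $\{-,0,+\}$, of all preactivations of $g$ at a point. A *cell* is a nonempty level set of this sign vector. Induction over the layers shows that a cell is defined by affine equations and strict affine inequalities, one for each neuron. Relaxing the inequalities gives its closure. This closure consists of the points whose sign vector is obtained by replacing some entries with $0$, and $g$ and all preactivations are affine on it. In particular, cells are convex and relatively open, and a cell that meets the closure of another is contained in that closure.

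**Lemma 4.1 (Counting cells).** A network on $\mathbb R$ has at most $\prod_\ell(2W_\ell+1)$ cells, and a network on $\mathbb R^2$ has at most $\prod_\ell(2W_\ell^2+1)$. For a network on $\mathbb R^3$,
$$
\sum_{D\text{ open cell}}\bigl(1+\operatorname{fc}(D)^2\bigr)\le\prod_\ell(C_1W_\ell^3),
$$
where $\operatorname{fc}(D)$ is the number of facets of $D$ and $C_1$ is absolute.

The proof is in Appendix A. For an affine function $h:\mathbb R^k\to\mathbb R$, define the flux through its graph by
$$
\nu_h(x)=g_y(x,h(x))-\nabla h\cdot g_x(x,h(x)).
$$
Let $B$ be the closed $\ell^1$ unit ball of $\mathbb R^k$. The next lemma adapts the vertical decompositions of computational geometry.

**Lemma 4.2 (A column of large prisms).** Let $Q\subset\mathbb R^k$ be an axis-parallel cube of side $r$, let $\eta>0$, and put $\rho=r/(8kN^2)$. There are $x_0\in Q$, an integer $m\le N$, convex sets $P_1,\dots,P_m$, affine functions $h_0=-\eta,h_1,\dots,h_m=\eta$, and signs $\sigma_0,\dots,\sigma_m\in\{-,0,+\}$ such that, for each $i$:

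1. On $P_i$ we have $-\eta\le h_{i-1}<h_i\le\eta$, and $g$ is affine on the prism
$$\{(x,y):x\in P_i,\ h_{i-1}(x)\le y\le h_i(x)\}.$$
2. For $j\in\{i-1,i\}$, the flux $\nu_{h_j}$ has sign $\sigma_j$ throughout $P_i$.
3. $P_i\supset x_0+\rho B$.
4. If $k\ge2$, the set $P_i\cap Q\cap(x_0+\operatorname{span}(e_1,e_2))$ has area at least $r^2/(4N^3)$.

*Proof.* Add two neurons with preactivations $y\pm\eta$ and zero outgoing weights to the first layer. If the affine hull of a cell is the graph of an affine function $h$ on $\mathbb R^k$, split that cell according to the sign of $\nu_h$, which is affine on it. Leave the other cells whole. This partitions $\mathbb R^d$ into convex *pieces*. By Lemma 4.1 and the choice of $C_0$, at most $N$ pieces meet any line and at most $N^2$ meet any two-dimensional plane.

Let $\pi(x,y)=x$. Call $x\in Q$ *bad* if there are a piece $\Lambda$ and an index $j$ such that $x\in\pi\Lambda$ but one of $x\pm\rho e_j$ is not in $\pi\Lambda$. A line parallel to $e_j$ meets at most $N^2$ of the sets $\pi\Lambda$. Each intersection is an interval and contributes length at most $2\rho$ to the bad set for this $j$. Thus the bad points occupy a fraction at most $2k\rho N^2/r=1/4$ of $Q$. Call the remaining points *good*. By convexity, a good point $x$ satisfies
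$$
x\in\pi\Lambda\quad\Longrightarrow\quad x+\rho B\subset\pi\Lambda. \tag{4.1}
$$

Fix a good $x$. The cells cut $\{x\}\times[-\eta,\eta]$ into points and open intervals, and the two endpoints are among the points. Let $\Lambda_0,\dots,\Lambda_m$ be the pieces containing these points, in increasing order. The cell containing $\Lambda_j$ has no vertical direction, and its projection has nonempty interior by (4.1). Its affine hull is therefore the graph of an affine function $h_j$, and $\nu_{h_j}$ has a constant sign $\sigma_j$ on $\pi\Lambda_j$.

Set $P_i=\pi\Lambda_{i-1}\cap\pi\Lambda_i$. The two pieces are disjoint and $P_i$ is connected, so $h_{i-1}<h_i$ on $P_i$. The added neurons have constant signs on each piece, so both functions take values in $[-\eta,\eta]$ there. The interval between the two points lies in an open cell $D_i$. Its closure contains both pieces, and hence the prism. This proves 1–3 at every good point.

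For 4, fix a plane $\Pi$ parallel to $e_1,e_2$, and restrict the network to $\Pi\times\mathbb R$. We count the sets $P_i$ arising from good points of $\Pi$. The cell $D_i$ restricts to an open cell $D$, and the cells containing $\Lambda_{i-1},\Lambda_i$ restrict to two-dimensional cells in its boundary. Each preactivation is affine and has one weak sign on $\overline D$, so the sign vector is constant on the relative interior of each facet. Given $D$, there are thus at most $3\operatorname{fc}(D)$ choices for each of the two pieces. The number of sets $P_i$ is at most
$$
9\sum_D\operatorname{fc}(D)^2\le N^3.
$$
Those whose trace on $\Pi\cap Q$ has area below $r^2/(4N^3)$ cover at most a quarter of $\Pi\cap Q$. Every good point belongs to all of its own sets $P_i$. By Fubini's theorem, the good points satisfying 4 occupy at least half of $Q$. ∎

*Proof of Theorem 4.1.* Let $x_*$ be the point in the hypothesis. Rotate the $x$-coordinates so that the Hessian of $\lambda\cdot F$ at $x_*$ is nondegenerate on $E=\operatorname{span}(e_1,\dots,e_q)$. The variational equations give
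$$
D^2(\lambda\cdot X_t)(x)=t\,D^2(\lambda\cdot F)(x_*)+o(t)
\quad\text{as }(t,x)\to(0,x_*).
$$
We can therefore fix $b>0$, $t_*\in(0,T]$, and a cube $Q$ centred at $x_*$, with concentric triple $3Q\subset\Omega_0$, having the following property. For every unit $e\in E$ there is a unit $e'\in E$ with
$$
D^2(\lambda\cdot X_t)(x)[e,e']\ge bt,
\qquad x\in3Q,\quad 0\le t\le t_*. \tag{4.2}
$$
Let $M$ bound the $\ell^1$ norms of $f^\pm$ on $U$. Shrink $Q$ so that its side $r$ is at most $Mt_*$. Put $\rho=r/(8kN^2)$ and $\tau=\rho/(6M)$.

Let $\varepsilon>\mathcal E(g)$. We may assume $\varepsilon\le c_1\rho$ for a small constant $c_1$, since otherwise $\varepsilon$ already satisfies the required bound. Apply Lemma 4.2 with $\eta=2\varepsilon$. Comparison with the reference flow gives
$$
\|\psi_t(z)-z\|_1\le M\tau+\sqrt d\,\varepsilon\le\rho/3
\quad\text{for }z\in3Q\times[-\eta,\eta],\ 0\le t\le\tau. \tag{4.3}
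$$

*Step 1: a trapping prism.* Suppose that $\nu_h(x(t))\ge0$ along a network trajectory. Since $g$ is Lipschitz, $\zeta=y-h(x)$ satisfies $\dot\zeta\ge-K|\zeta|$ for some finite $K$. Hence $\zeta\ge0$ persists, whatever the size of $K$. Likewise, $\zeta\le0$ persists when $\nu_h\le0$.

The reference solution from $(x_0,\eta)$ is on $\Sigma$ at time $\tau$ if $c_1$ is small. The network solution then has $y(\tau)\le\varepsilon<\eta$, and its $x$-component stays in $P_m$ by (4.3). This forces $\sigma_m=-$. Similarly, $\sigma_0=+$. Choose $i$ with $\sigma_{i-1}\ge0\ge\sigma_i$, and write $P=P_i$. A network trajectory starting in the $i$th prism remains there for as long as $x(t)\in P$.

*Step 2: a parallelogram in its base.* The set $P\cap3Q\cap(x_0+E)$ contains a segment $p+[0,\ell]e$, with $|e|=1$, and a closed $q$-dimensional ball with centre $p'$ and radius $w$, such that
$$
\ell w\ge cN^{-(5-q)}. \tag{4.4}
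$$
For $q=1$, take $\ell=w=\rho$. For $q=2$, use Lemma 4.2(4). The area of a planar convex set is at most its inradius times its perimeter, and its perimeter is at most $\pi$ times its diameter.

Choose $e'$ as in (4.2), and put
$$
x_{ss'}=\tfrac13\bigl(x_0+(p+s\ell e)+(p'+s'we')\bigr),\qquad s,s'\in[0,1].
$$
Convexity gives $x_{ss'}\in3Q$ and $x_{ss'}+(\rho/3)B\subset P$.

*Step 3: comparison of the flows.* By (4.3) and Step 1, the trajectories from $z_{ss'}=(x_{ss'},h_i(x_{ss'}))$ stay in the prism until time $\tau$. They solve one affine differential equation, so
$$
\psi_\tau(z_{11})-\psi_\tau(z_{10})-\psi_\tau(z_{01})+\psi_\tau(z_{00})=0.
$$
By (2.2), the $x$-component of $\psi_\tau(z_{ss'})$ is within $C\varepsilon$ of $X_\tau(x_{ss'})$. By (4.2), the same mixed difference of $\lambda\cdot X_\tau$ is at least $b\tau\ell w/9$. Therefore
$$
\varepsilon\ge c\,\tau\ell w\ge c\,N^{-(7-q)}.
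$$
Letting $\varepsilon\downarrow\mathcal E(g)$ completes the proof. ∎

*Remark 4.1.* The theorem also covers ReLU fields $g(z,t)$ with time as an input, provided the initial times range over an interval. Append $t$ to $x$, with $\dot t=1$.

### 4.2 Networks attaining the lower bounds

In this subsection $f^\pm$ are affine. We first show that a vector field of depth $L$ can slide according to a composition of two networks of depth $L$. The argument is a slow–fast reduction in the manner of Tikhonov, combined with gates similar to those of [1].

**Lemma 4.3 (Using the layers twice).** Let $H:\mathbb R^k\to\mathbb R$ and $G:\mathbb R^k\times\mathbb R\to\mathbb R^k$ belong to $\mathcal N_{L,W}$, and put $\widehat F(x)=G(x,H(x))$. Let $\widehat\varphi_t(z)$ follow $f^\pm$ until it reaches $\Sigma$, and then follow $\widehat F$ along $\Sigma$. Suppose these paths stay in a compact subset of the interior of $U$ for $(z,t)\in\Omega\times[0,T]$. Then $\widehat\varphi$ is a uniform limit on $\Omega\times[0,T]$ of flows of networks in $\mathcal N_{L,2W+C}$.

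*Proof.* For a small $a\in\mathbb R^k$, define
$$
\Gamma^0(x,Y)=\bigl(G(x+aY,Y),\ H(x+aY)-Y\bigr).
$$
Its last component has slope between $-3/2$ and $-1/2$ in $Y$. It therefore has a unique zero $Y=H_a(x)$. The function $H_a$ is Lipschitz and tends to $H$ uniformly on $U_0$ as $a\to0$.

Choose $a$ so that $(a,1)$ is parallel to none of the finitely many hyperplanes supporting facets of the open cells of $(G,H)$. This excludes a null set. For a large $R>2+\max_{U_0}|H_a|$, the map $\Gamma^0$ is then affine on each of $U_0\times[R,\infty)$ and $U_0\times(-\infty,-R]$.

We next correct these two affine maps. For an affine scalar function $p(x,Y)$ and sufficiently large $K$, the expression
$$
\operatorname{ReLU}\bigl(K(Y-R-1)+p\bigr)-\operatorname{ReLU}\bigl(K(Y-R-1)\bigr)
$$
vanishes on $U_0\times(-\infty,R]$ and equals $p$ on $U_0\times[R+2,\infty)$. Adding one such expression to each component makes the field equal to $f^+(x,0)$ for $Y\ge R+2$.

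To keep the last component negative during this transition, subtract a large multiple of a trapezoidal function of $Y$ that equals $1$ on $[R,R+2]$ and is supported in $[R-1,R+3]$. Make the mirror-image changes for negative $Y$. For $x\in U_0$, the resulting map $\Gamma$ satisfies:

- $\Gamma=\Gamma^0$ when $|Y|\le R-1$;
- $\Gamma=f^\pm(x,0)$ when $\pm Y\ge R+3$;
- its last component has the sign of $H_a(x)-Y$.

With $b^\pm=\partial f^\pm/\partial y$, set
$$
g(x,y)=\Gamma(x,y/\delta)+b^+\operatorname{ReLU}(y)-b^-\operatorname{ReLU}(-y).
$$
The added terms use $O(d)$ neurons in the first layer, and the identity $s=\operatorname{ReLU}(s)-\operatorname{ReLU}(-s)$ carries them through the others. Thus $g\in\mathcal N_{L,2W+C}$. On $U$, it equals $f$ outside the strip $|y|\le(R+3)\delta$.

Fix $a$ and $\theta\in(0,1)$, and let $\delta$ be small. Inside the strip, $\dot x$ is bounded independently of $\delta$, while $Y=y/\delta$ satisfies $\delta\dot Y=\Gamma_y+O(\delta)$. By compactness, $|\Gamma_y|$ is bounded below there when $|Y-H_a(x)|\ge\theta$. As long as $x\in U_0$, a trajectory that enters the strip therefore stays in it, reaches $|Y-H_a(x)|\le\theta$ in time $O(\delta)$, and retains this inequality. Afterwards,
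$$
|\dot x-\widehat F(x)|\le C'(\theta+|a|+\delta),
$$
where $C'$ may depend on $G,H$ but not on $a,\theta,\delta$.

The path $\widehat\varphi$ agrees with the network trajectory until it enters the strip, and reaches $\Sigma$ within a further time $O(\delta)$. Grönwall's inequality for the Lipschitz field $\widehat F$ now gives uniform convergence as $\delta\to0$ and then $\theta,a\to0$. The same estimate prevents an exit from $U$. ∎

Write $\{s\}$ for the fractional part and put
$$
\omega(s)=\{s\}(1-\{s\}),\qquad
I_n(s)=s^2+n^{-2}\omega(ns),\qquad
J_n(s)=\omega(s)-n^{-2}\omega(ns).
$$
The function $I_n$ is the piecewise-linear interpolant of $s^2$ on $\mathbb Z/n$, and $J_n=I_1-I_n$. The next lemma collects variants of the sawtooth constructions in [4, 5]. Its proof is in Appendix A.

**Lemma 4.4 (Building blocks).** Let $m\ge2$ be an integer and $n=m^L$.

1. On a fixed bounded interval, $I_n$ and $J_n$ are realised in $\mathcal N_{L,Cm}$, with $C$ depending only on the interval.
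2. For every $\theta>0$, some $Z\in\mathcal N_{L,Cm}$, with $C$ absolute, maps $[-1,1]$ into $[0,1]$ and satisfies $Z(s)=\{ns\}$ outside finitely many intervals of total length at most $\theta$.
3. If $S\in\mathcal N_{L,W}$, then $(\xi,\beta)\mapsto\beta S(\xi/\beta)$ is realised in $\mathcal N_{L,W+1}$ on $\{\beta>0\}$.

*Proof of Theorem 3.1.*

*Lower bounds.* If the rational function $F$ is not affine, its second derivative is nonzero somewhere in the interior of $\Omega_0$. Theorem 4.1 applies with $q=1$. Differentiating (2.1) twice gives
$$
D^2F_i=\beta\,(\nabla u\otimes\nabla v_i+\nabla v_i\otimes\nabla u).
$$
Suppose $V_i\notin\operatorname{span}(\alpha,\beta)$, and fix $x$. The affine functions $\alpha-u(x)\beta$ and $V_i-v_i(x)\beta$ are independent and vanish at $x$. Their gradients, $\beta(x)\nabla u(x)$ and $\beta(x)\nabla v_i(x)$, are therefore independent. Thus $D^2F_i$ has rank two and Theorem 4.1 applies with $q=2$. Since $L\ge1$, constant prefactors can be absorbed in $C$.

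*Upper bounds in parts 1 and 2.* For part 1, apply Lemma 4.3 with $G=F$ and $H=0$. For part 2, take $n=m^L$, $H=0$, and
$$
G_i=A_i+\tfrac14\beta\bigl(I_n(u+v_i)-I_n(u-v_i)\bigr).
$$
By Lemma 4.4, this is realised on $U_0$ at width $Cm$, and $|\widehat F-F|\le Cn^{-2}$. For large $n$, Grönwall's inequality, (S2) and Lemma 4.3 give $\mathcal E_{L,Cm}\le Cn^{-2}$.

For bounded $n$ or $W$, it suffices to use $g=0$, whose error is at most $\operatorname{diam}U$. Taking $m$ proportional to $W$ and enlarging $C$ gives the stated bound for all $L,W$.

A sufficiently large fixed width now achieves error $\varepsilon$ with $O(\log(1/\varepsilon))$ neurons. Conversely, $N(g)\le(2C_0)^{\sum_\ell W_\ell}$, so Theorem 4.1 requires this many.

*Upper bound in part 3.* Define
$$
S(u,w,s)=I_n(u+w/n)-n^{-2}J_n(s+w)-n^{-4}/6,
$$
and write $p=u+w/n$. Always $S=p^2+O(n^{-2})$. If $s=\{nu\}$, then $s+w\equiv np\pmod1$, and hence
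$$
S=p^2+n^{-4}\omega_0(n^2p),\qquad\omega_0=\omega-\tfrac16. \tag{4.5}
$$
The function $\omega_0$ is periodic with mean zero.

Take $H=\beta Z(u)$, with $\theta=n^{-6}$ in Lemma 4.4. If $\gamma=6$, write $V=\beta v^0+\alpha v^1$ with constant vectors $v^0,v^1$. Then $F=A+\alpha v^0+\beta u^2v^1$, and we set
$$
G(x,Y)=A+\alpha v^0+\beta\,S(u,0,Y/\beta)\,v^1.
$$
If $\gamma=5$, use the identity $uv_i=\frac n4[(u+v_i/n)^2-(u-v_i/n)^2]$ and set
$$
G_i(x,Y)=A_i+\frac{n\beta}4\bigl(S(u,v_i,Y/\beta)-S(u,-v_i,Y/\beta)\bigr).
$$
By Lemma 4.4, networks in $\mathcal N_{L,Cm}$ realise these formulas for $x\in U_0$ and $0\le Y\le\beta$.

In both cases $|\widehat F-F|\le C/n$ on $U_0$. Unless $u(x)$ lies in the exceptional intervals of $Z$, (4.5) gives
$$
\widehat F-F=\kappa\beta\sum_jc_j\,\omega_0(n^2p_j),\qquad\kappa=n^{2-\gamma}. \tag{4.6}
$$
There are at most $2k$ terms, the vectors $c_j$ do not depend on $x$ or $n$, and each $p_j$ is $u$ or $u\pm v_i/n$.

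We estimate the effect of (4.6) by first-order averaging [16]. For large $n$, the hypothesis on $u$ bounds $|\nabla p_j\cdot F|$ and $|\nabla u\cdot\widehat F|$ away from zero. Along a solution of $\dot x=\widehat F(x)$ in $U_0$, the function $u$ is thus monotone and spends time at most $C\theta$ in the exceptional intervals.

Let $\omega_1$ be a periodic primitive of $\omega_0$, and define
$$
\Xi=\kappa n^{-2}\sum_j\frac{\beta c_j}{\nabla p_j\cdot F}\,\omega_1(n^2p_j).
$$
Then $|\Xi|\le C\kappa n^{-2}$. The coefficients in the sum have uniformly bounded derivatives. Outside the exceptional times, the chain rule and (4.6) give
$$
\frac{d}{dt}\Xi(x(t))=(\widehat F-F)(x(t))+O(\kappa n^{-2}+\kappa^2).
$$
At the exceptional times, both $\frac d{dt}\Xi$ and $\widehat F-F$ are bounded. Consequently, for $t\le T$,
$$
\Bigl|\int_0^t(\widehat F-F)(x(s))\,ds\Bigr|
\le C(\kappa n^{-2}+\kappa^2+\theta)\le Cn^{-\gamma}.
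$$
Grönwall's inequality for $F$ yields $|\widehat\varphi-\varphi|\le Cn^{-\gamma}$ until a possible exit from $U$. For large $n$, (S2) rules out such an exit. Lemma 4.3 gives $\mathcal E_{L,Cm}\le Cm^{-\gamma L}$, and we conclude as in part 2. ∎

### 4.3 One additional state variable

The trapping argument uses the fact that there is only one direction transverse to $\Sigma$. With a second one, the network can oscillate between the two fields. That hysteresis produces Filippov sliding is classical [2, 3], and its realisation by an extra fast variable appears in [14]. We give a ReLU version to show that Theorem 4.1 does not extend to augmented models.

**Proposition 4.1.** Let $f^\pm$ be affine and assume (S1)–(S2). For every sufficiently small $\delta>0$, there is a field in $\mathcal N_{1,C}$ on $\mathbb R^{d+1}$ whose solution from $(z,1)$ has its first $d$ coordinates within $C\delta$ of $\varphi_t(z)$, uniformly on $\Omega\times[0,T]$.

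*Proof.* Let $\Delta=f^+-f^-$ and $K\ge2\max_U\|\Delta\|_\infty$. Put $\operatorname{sat}(s)=\operatorname{ReLU}(s+1)-\operatorname{ReLU}(s-1)-1$ and $p=w+y/\delta$. Consider
$$
\begin{aligned}
\dot z&=f^-(z)+\operatorname{ReLU}(Kw\mathbf 1+\Delta(z))-\operatorname{ReLU}(Kw\mathbf 1),\\
\dot w&=\delta^{-2}\bigl(\operatorname{sat}(p/\delta^4)-w\bigr).
\end{aligned}
$$
While $z\in U$, we have $|w|\le1$ and $|\dot z|\le C$, with $\dot z=f^\pm(z)$ when $\pm w\ge1/2$. The initial value $w=1$ persists while $p\ge\delta^4$.

Suppose that $1-w\le\delta^2/2$ and $p\le\delta^4$. If $|p|\le\delta^4$, then $y=-\delta+O(\delta^3)$, so $\dot y\le-c$. As long as $1-w\le\delta^2$, we have $\dot w\le1$ and $\dot p\le1-c/\delta$. Thus $p$ reaches $-\delta^4$ in time $O(\delta^5)$, during which $w$ changes by only $O(\delta^3)$.

Once $p\le-\delta^4$, we have $\dot w=-\delta^{-2}(1+w)$. Hence $p$ keeps decreasing until $w=-1/2$, which takes time $O(\delta^2)$. At that moment $y\le-\delta+O(\delta^2)$. The variable $p$ cannot return to $-\delta^4$ before $y\ge\delta/4$, and this takes time at least $c\delta$. By then $1+w\le e^{-c/\delta}$. The next switch therefore starts at $y=\delta+O(\delta^3)$ and is the mirror image of the first.

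It follows that there are $O(1/\delta)$ switches, and that $|w|<1/2$ for a total time $O(\delta)$. Until it first satisfies $|y|\le\delta$, the trajectory is within $O(\delta^2)$ of the reference solution. Afterwards it stays in $|y|\le2\delta$. For either sign,
$$
(A\pm V)+v(\alpha\mp\beta)=F.
$$
So in this strip $\dot x+v(x)\dot y=F(x)+O(\delta)$, apart from a set of times of measure $O(\delta)$. Integration by parts gives $\int v(x)\dot y\,dt=O(\delta)$. Grönwall's inequality and (2.2) prove the error bound, and (S2) prevents an exit from $U$. ∎

*Remark 4.2 (The activation matters).* The solutions of
$$
\dot z=\tfrac12(f^++f^-)+\tfrac12\tanh(y/\delta)(f^+-f^-)
$$
converge to the Filippov solutions as $\delta\to0$ [2]. Difference quotients of $\tanh$ approximate the identity and products, uniformly on compact sets, with a fixed number of neurons [17]. For affine $f^\pm$, two $\tanh$ layers of fixed width therefore achieve arbitrary accuracy when the weights are unrestricted.

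## 5 Benchmark systems

In each example, $\Omega$ and $T$ are chosen small enough for (S2).

**Benchmark A: a planar relay.** Let
$$
\dot x=1+x\operatorname{sign}y,\qquad\dot y=x-\operatorname{sign}y,
$$
with $U_0\subset(-1,1)$. Here $u=x$ and $F=1+x^2$, so Theorem 3.1 gives $\gamma=6$. With one hidden layer, accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-1/6})$ neurons.

**Benchmark B: a product.** Let
$$
\dot x_1=1,\qquad\dot x_2=x_2\operatorname{sign}y,\qquad\dot y=x_1-\operatorname{sign}y,
$$
with $|x_1|<1$ on $U_0$. Now $u=x_1$ and $F=(1,x_1x_2)$. Since $V_2=x_2$ is not in the span of $\alpha=x_1$ and $\beta=1$, we obtain $\gamma=5$. With one hidden layer, accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-1/5})$ neurons.

**Benchmark C: the boost converter.** In normalised units, let $x$ be the output voltage and $I+y$ the inductor current, with set point $I>0$. The two circuits are $f^+=(I+y-x,\,1-x)$ and $f^-=(-x,\,1)$. Sliding is attracting for $x>1$, where $u=2/x-1$ and $F=I/x-x$. On any compact interval $U_0\subset(1,\infty)$ that avoids $\sqrt I$, the exponent is $\gamma=6$.

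The proof of Theorem 4.1 selects initial conditions that depend on the network. For Benchmark A, whose sliding solutions are time shifts of $(\tan t,0)$, a weaker bound holds for every individual sliding trajectory.

**Proposition 5.1 (A single trajectory).** Let $\mathcal I\subset(-\pi/4,\pi/4)$ be a compact interval of positive length. If a solution of a planar ReLU field $g$ satisfies $|z(t)-(\tan t,0)|\le\varepsilon$ on $\mathcal I$, then $\varepsilon\ge c\,N(g)^{-15}$, where $c>0$ depends only on the length of $\mathcal I$.

*Proof.* It suffices to treat $\varepsilon>0$. Apply Lemma 4.2 with $Q$ the middle third of $\tan\mathcal I$ and $\eta=2\varepsilon$. We may assume $\varepsilon\le\rho/2$. During a time interval of length $\rho/2$, the solution then lies in $[x_0-\rho,x_0+\rho]\times(-\eta,\eta)$.

On this interval, each function $y-h_j(x)$ has at most one zero or vanishes identically. Indeed, if $\sigma_j\ne0$, its derivative has the same strict sign at every zero. If $\sigma_j=0$, Grönwall's inequality applies in both time directions. The solution therefore stays in one prism throughout some interval $[t_0,t_0+5\theta]$, with $\theta=c_2N^{-3}$ and $c_2$ as small as we wish.

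Let $\Delta_\theta$ be the forward difference with step $\theta$. Since the equation in the prism is affine, $\Delta_\theta^{j+1}z(t_0)=M^j\zeta$ for $0\le j\le4$, for some $2\times2$ matrix $M$ and vector $\zeta$. The matrix
$$
\bigl(\theta^{-(i+j+1)}\Delta_\theta^{i+j+1}x(t_0)\bigr)_{i,j=0}^2
$$
thus factors through $\mathbb R^2$ and is singular. Its entries equal $\tan^{(i+j+1)}(t_0)+O(\theta+\varepsilon\theta^{-5})$. Direct calculation gives
$$
\det\bigl(\tan^{(i+j+1)}(t_0)\bigr)_{i,j=0}^2=24\sec^{12}t_0\ge24.
$$
For small $c_2$, this forces $\varepsilon\ge c\theta^5$. ∎

We do not claim that the exponent $15$ is optimal.

## 6 Discussion and conclusion

For two affine pieces with attracting, non-affine sliding, the parameter advantage of the architecture in [1] over continuous ReLU fields of the same dimension is unbounded as the error tends to zero. The continuous network needs polynomially many neurons in $1/\varepsilon$ at fixed depth, and logarithmically many when the depth is free. When the Filippov weight has nonzero derivative along the sliding motion, the optimal width at fixed depth $L$ is $\Theta(\varepsilon^{-1/(6L)})$ or $\Theta(\varepsilon^{-1/(5L)})$.

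These results concern exact flows and errors that are uniform in time. The networks attaining the bounds are stiff, and we make no claim about training them or integrating them with a fixed step. Nor do the results explain the particular comparisons in [1]. The baseline there uses $\tanh$, and the dry-friction jump is normal to the switching line, so its sliding field is affine in the state.

We leave open the sharp rate when $\nabla u\cdot F$ vanishes somewhere, the rate for errors measured only at sampling times, and the case of several interacting hyperplanes.

## Appendix A Additional proofs

*Proof of Lemma 4.1.* A layer of width $W$ subdivides each existing cell by the signs of $W$ affine functions. These have at most $2W+1$ sign vectors on a line and at most $2W^2+1$ on a plane. This proves the first two bounds.

For the third, we use the zone theorem [15]: in an arrangement of $W$ planes in $\mathbb R^3$, the open cells met by a further plane have $O(W^2)$ faces in total. Apply it to each plane of an arrangement and the remaining planes. The cells with a facet on that plane then have $O(W^2)$ facets in total. Summing over the planes gives
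$$
\sum_{D'}\operatorname{fc}(D')^2=O(W^3),
$$
where $D'$ ranges over the $O(W^3)$ open cells of the arrangement.

Now let an open network cell $D$ be subdivided by the next layer. Its open subcells have the form $D\cap D'$. Let $o(D')$ count the facets of $D\cap D'$ that lie in facets of $D$. Then
$$
\operatorname{fc}(D\cap D')\le\operatorname{fc}(D')+o(D'),\qquad o(D')\le\operatorname{fc}(D).
$$
Each facet of $D$ is cut into at most $W^2+1$ two-dimensional parts, and each part bounds one subcell. Hence $\sum_{D'}o(D')\le(W^2+1)\operatorname{fc}(D)$, and
$$
\sum_{D'}\bigl(1+\operatorname{fc}(D\cap D')^2\bigr)
\le O(W^3)+2(W^2+1)\operatorname{fc}(D)^2
\le C_1W^3\bigl(1+\operatorname{fc}(D)^2\bigr).
$$
Iterating from the single cell $\mathbb R^3$ proves the claim. ∎

*Proof of Lemma 4.4.* A continuous piecewise-linear function of one variable with $O(m)$ breakpoints needs one hidden layer of width $O(m)$.

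For 1, telescoping gives
$$
J_n(s)=\sum_{j=0}^{L-1}m^{-2j}J_m(m^js).
$$
Put $s_0=s$ and $s_{j+1}=\operatorname{dist}(ms_j,2\mathbb Z)$. Then $s_j\equiv\pm m^js\pmod2$. Since $J_m$ is even and $1$-periodic, $J_m(m^js)=J_m(s_j)$. Layer $j+1$ computes $J_m(s_j)$ and $s_{j+1}$, each with $O(m)$ breakpoints on the relevant interval, and carries the running sum. For $I_n=I_1-J_n$, also compute $I_1$ in the first layer.

For 2, replace the jumps of $\{ms\}$ on $[-1,1]$ by steep linear ramps with values in $[0,1]$, and compose the resulting function $L$ times. The composition equals $\{ns\}$ unless some $m^js$, with $j<L$, lies within a ramp width of $\mathbb Z/m$. The total length of this set tends to zero with the ramp width.

For 3, carry $\beta>0$ in one additional neuron per layer and replace every bias $b$ by $b\beta$. Positive homogeneity of ReLU gives $\beta S(\xi/\beta)$. ∎
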